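\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Td}{T_{\mathrm{dist}}}
\newcommand{\Tr}{T_{\mathrm{rec}}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\OO}{\mathsf{O}}

\begin{document}

\title{Reconstructing binary trees can be harder than distinguishing them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brailovskaya and R\'acz showed that the labels of a complete binary tree with $n$ nodes can be learned from polynomially many All-Or-Nothing (AON) traces, and from polynomially many subtraces when the deletion probability $q$ is below $1/2$. We ask how small these polynomials can be. In both settings and for every fixed $q$, we show that distinguishing the hardest pair of labelings takes $\Theta(n^{\alpha})$ samples, for an explicit $\alpha=\alpha(q)$. We then show that reconstruction can be polynomially harder than distinguishing. For AON traces this happens exactly when $q<3/4$; for $q\geq 3/4$, reconstruction takes $\widetilde{\Theta}(n^{\alpha})$ traces. For AON traces with $1/2\leq q<3/4$ we determine the reconstruction exponent to within $0.01$. At $q=1/2$, for example, distinguishing takes $\Theta(n^{1.415\ldots})$ traces, while reconstruction takes between $n^{1.496}$ and $\widetilde{\mathcal{O}}(n^{1.5})$. The lower bounds hold for all algorithms that use these samples.
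\end{abstract}

\section{Introduction}\label{sec:intro}

In trace reconstruction, an unknown string of $n$ bits is observed through independent copies in which each bit has been deleted with probability $q$. The question is how many copies are needed to recover the string~\cite{BKKM}. For worst-case strings and constant $q$, recent preprints place the answer between $n^{\Omega(\log\log n)}$~\cite{OAI} and a quasipolynomial~\cite{BVW}.

Much of the literature passes through a simpler task, that of distinguishing two given inputs. The upper bounds of~\cite{DOS,NP} design a test for each pair and then take a union bound, which costs a factor of $n$ in the number of samples. The worst-case lower bounds of~\cite{HL,Chase} exhibit one hard pair. For strings, a factor of $n$ is small compared with the gap between the known bounds. For trees it matters, because the sample complexity is often polynomial.

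Tree trace reconstruction was introduced by Davies, R\'acz, and Rashtchian~\cite{DRR}. A rooted ordered tree of known shape and depth $d$ carries unknown binary labels on its $n$ non-root nodes. Each non-root node is marked independently with probability $q$. In the Tree Edit Distance (TED) model of~\cite{DRR}, each marked node is removed and its children take its place. Brailovskaya and R\'acz~\cite{BR} introduced the two kinds of \emph{observation} that we study.
\begin{itemize}
\item \textbf{All-Or-Nothing (AON) traces.} Every marked node is removed together with all its descendants.
\item \textbf{Subtraces.} Only the root-to-leaf paths of length $d$ in a TED trace are kept. Equivalently, we see the union of the paths of length $d$ from the root that contain no marked node. This union may be empty.
\end{itemize}
Their results include the following.

\begin{theorem}[\cite{BR}]\label{thm:BR}
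If $q<c/(c+1)$ and $k>c$ for a positive integer $c$, then $\exp(\mathcal{O}(kd))$ subtraces suffice to reconstruct a complete $k$-ary tree with high probability. For every $q<1$, $\exp(\mathcal{O}(kd))$ AON traces suffice for any tree in which every node has at most $k$ children.
\end{theorem}

For $k=2$ these bounds are polynomial in $n$, and our subject is the best possible degree. \emph{From now on the tree is complete and binary, so $n=2^{d+1}-2$. We fix $q\in(0,1)$ for AON traces and $q\in(0,1/2)$ for subtraces, and let $d\to\infty$.} Constants may depend on $q$.

Let $\Tr$ be the least number of observations from which some algorithm recovers every labeling with probability at least $2/3$. Let $\Td$ be the least number with which every two distinct labelings can be told apart with probability at least $2/3$, by a test that may depend on the pair. Then $\Td\leq\Tr=\mathcal{O}(n\Td)$. Put $p:=1-q$ and
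\[
s:=\begin{cases}1-q&\text{for AON traces},\\ (1-2q)/(1-q)&\text{for subtraces},\end{cases}
\qquad
\lambda:=\min\Big\{\frac{p(1+s)}2,\ 2ps\Big\},\qquad \mu:=p\sqrt s .
\]
Finally, put $\alpha:=\log_2(1/\lambda)$ and $\beta:=\log_2(1/\mu)$.

Two bounds are elementary. About $p^{-d}$ observations are needed to see a given leaf, and $\mathcal{O}(d(ps)^{-d})$ suffice to see every path together with all its siblings. We know of no better exponents in the literature. Our first result determines $\Td$ up to a constant factor.

\begin{theorem}\label{thm:dist}
We have $\Td=\Theta(\lambda^{-d})=\Theta(n^\alpha)$. Explicitly, $\lambda=\min\{(1-q)(1-q/2),\,2(1-q)^2\}$ for AON traces, and $\lambda=\min\{1-3q/2,\,2-4q\}$ for subtraces.
\end{theorem}

The proof of Theorem~\ref{thm:BR} also uses pairwise tests and a union bound. The next theorem shows that a polynomial loss at this step can be unavoidable. Note that $\beta>\alpha$ if and only if $s>1/4$.

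\begin{theorem}\label{thm:sep}
Suppose that $s>1/4$, that is, $q<3/4$ for AON traces or $q<3/7$ for subtraces. Then
\[
\Tr\geq n^{\alpha+\frac{\alpha(\beta-\alpha)}{\alpha+\beta+1}-o(1)} .
\]
\end{theorem}

We are not aware of an earlier polynomial separation between the two tasks in worst-case trace reconstruction. For AON traces, the threshold $3/4$ is sharp.

\begin{theorem}\label{thm:upper}
We have $\Tr=\mathcal{O}(d^2K^d)$ for each of the following values of $K$:
\[
K_*:=\max\Big\{4,\ \frac2p,\ \frac1{2ps}\Big\},\qquad
K_t:=\max\Big\{(1+2t)^2,\ \frac{(1-t)^2+t^2}{ps}+\frac{2t^2}{p(1-s)}\Big\}\quad(0\leq t\leq1).
\]
In particular, $\Omega(n^\alpha)\leq\Tr\leq\mathcal{O}(n^\alpha\log^2n)$ for AON traces with $q\geq3/4$, and for subtraces with $7/16\leq q<1/2$.
\end{theorem}

For a range of $q$ below the threshold we nearly determine the exponent of $\Tr$.

\begin{theorem}\label{thm:near}
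For AON traces with $1/2\leq q<3/4$,
\[
n^{\frac{26\alpha\beta}{25\alpha+\beta}-o(1)}\leq\Tr\leq\mathcal{O}(n^\beta\log^5n).
\]
The two exponents differ by less than $0.01$.
\end{theorem}

Table~\ref{tab} gives some values. The lower bounds for subtraces apply to every algorithm that sees only subtraces, including that of~\cite{BR}. They do not apply to algorithms that read the whole TED trace. All our upper bounds hold with success probability tending to $1$.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
observation & $q$ & exponent of $\Td$ & exponent of $\Tr$\\ \hline
AON & $1/4$ & $0.6076\ldots$ & in $[0.611,\,0.638]$\\
AON & $1/2$ & $1.4150\ldots$ & in $[1.496,\,1.5]$\\
AON & $2/3$ & $2.1699\ldots$ & in $[2.368,\,2.378]$\\
AON & $3/4$ & $3$ & $3$\\
subtrace & $1/4$ & $0.6780\ldots$ & in $[0.686,\,0.742]$\\
subtrace & $7/16$ & $2$ & $2$
\end{tabular}
\caption{Exponents of $n$. The upper bounds at $q=1/4$ use $t=0.123$ and $t=0.1464$, respectively.}
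\label{tab}
\end{table}

The key idea is that one level of the tree acts on differences of labels like the lattice $\mathbb{Z}^2$ with squared norm $\frac p2\big((a+b)^2+s(a-b)^2\big)$. Its shortest vector has squared length $\lambda$, and this governs distinguishing. Its covolume is $\mu$, which limits how much information the observations carry about many labels at once. Reconstruction becomes harder when $\mu<\lambda$. The main work is to transfer this picture to the actual channel, which is not linear.

We borrow several ideas. The case analysis behind Theorem~\ref{thm:dist} parallels Kitaoka's study of minimal vectors in tensor products~\cite[Chapter~7]{Kit}. The subtrees planted in Section~\ref{sec:lower} act as noisy symbols, which were shown to make string reconstruction hard in~\cite{RVV}. The estimators in Section~\ref{sec:linear} resemble those for lossy population recovery~\cite{DRWY,MS}. The upper bound in Theorem~\ref{thm:near} uses the reverse Minkowski theorem~\cite{RS} and a special case of a theorem of Coulangeon and Nebe~\cite{CN}.

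Section~\ref{sec:prelims} sets up notation. Section~\ref{sec:dist} proves Theorem~\ref{thm:dist}. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds for reconstruction, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

\textbf{Survival probabilities.}
Let $\pi_h$ be the probability that the observation of a tree of depth $h$ is nonempty, and put $s_h:=p\pi_h$. Thus $s_h$ is the probability that a node of height $h$ appears, given that none of its ancestors is marked.

For AON traces, $\pi_h=1$ and $s_h=s$. For subtraces, $s_0=p$ and $s_{h+1}=ps_h(2-s_h)$; this is the recursion of~\cite{BR}. The map $x\mapsto px(2-x)$ is increasing and concave on $[0,1]$, and it fixes $s$ with derivative $2q<1$. Hence $s\leq s_h\leq p$ and $s_h-s\leq(2q)^h$. So for every positive Lipschitz function $F$ on $[s,p]$,
\begin{equation}\label{eq:prod}
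\prod_{h\in I}F(s_h)=\Theta\big(F(s)^{|I|}\big)
\end{equation}
uniformly over finite sets $I$ of heights.

\textbf{The recursion.}
For a labeled tree $A$ of depth $h$, let $P_A$ be the law of its observation restricted to nonempty outcomes. It has total mass $\pi_h$. Here the root of $A$ also carries a label, which is observed; a tree of depth $0$ is a single labeled node. Let $(A,B)$ be the tree whose root is labeled $0$ and has subtrees $A$ and $B$. Then
\begin{equation}\label{eq:rec}
P_{(A,B)}=\begin{cases}p^2\,P_A\otimes P_B&\text{on outcomes where the root has two children},\\
p(1-s_h)(P_A+P_B)&\text{on outcomes where the root has one child}.\end{cases}
\end{equation}
The probability of the remaining outcome does not depend on $A$ or $B$.

\textbf{Distances.}
Put
\[
D(A,B):=\sum_y\frac{(P_A(y)-P_B(y))^2}{2(P_A(y)+P_B(y))},\qquad H(A,B):=\pi_h-\sum_y\sqrt{P_A(y)P_B(y)} .
\]
The second quantity is the squared Hellinger distance. We use the following standard facts. First, $D/2\leq H\leq D$, and $D$ is at least the square of the total variation distance. Second, distinguishing $A$ from $B$ takes $\Theta(1/D)$ observations. Third, given $T$ observations of $A$, the likelihood of $B$ is at least that of $A$ with probability at most $(1-H)^T\leq e^{-TD/2}$.

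\textbf{Signatures.}
Identify level $\ell$ of the tree with $\{0,1\}^\ell$. The \emph{signature} of a node $u$ at level $\ell$ of an observation is a word in $\{\LL,\RR,\OO\}^\ell$. Its $j$th letter records whether the level-$j$ node on the path to $u$ is the left of two children, the right of two children, or an only child.

The \emph{shape} of an observation is the observation without its labels. Its law does not depend on the labeling. By symmetry, given the shape, the original position of $u$ has bit $0$ at each $\LL$, bit $1$ at each $\RR$, and independent uniform bits at the letters $\OO$. For $b:\{0,1\}^\ell\to\mathbb{R}$, let $\bar b_u$ be the mean of $b$ at this random position. We also write $\hat b(S):=\sum_xb(x)(-1)^{\sum_{j\in S}x_j}$ for $S\subseteq\{1,\ldots,\ell\}$.

\begin{lemma}\label{lem:max}
Let $b$ be the difference of the labelings $X$ and $X'$ on level $\ell$. Then $D(X,X')\geq\E\max_u\bar b_u^2$, where $u$ ranges over level $\ell$ of the observation and an empty maximum is $0$. The same holds if the labels on all other levels are erased from the observations.
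\end{lemma}
\begin{proof}
The quantity $D$ is the average over shapes of its conditional version. Given the shape, the probabilities that $u$ is labeled $1$ under $X$ and under $X'$ differ by $|\bar b_u|$. So the conditional total variation distance is at least $\max_u|\bar b_u|$.
\end{proof}

\section{Distinguishing two labelings}\label{sec:dist}

In this section we prove Theorem~\ref{thm:dist}. It suffices to show that $\min_{X\neq X'}D(X,X')=\Theta(\lambda^d)$. We first construct hard pairs and then show that no pair is harder.

\subsection{Constructing hard pairs}

\begin{lemma}\label{lem:pair}
For every $h$ there are distinct labeled trees $A,B$ of depth $h$, differing only at leaves, with $D(A,B)=\mathcal{O}(\lambda^h)$.
\end{lemma}
\begin{proof}
We give one construction for each term in the definition of $\lambda$. Both start from single nodes $A_0$ and $B_0$, labeled $0$ and $1$.

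The first is the Thue--Morse construction $A_{h+1}:=(A_h,B_h)$, $B_{h+1}:=(B_h,A_h)$. By~\eqref{eq:rec}, the two laws agree on outcomes with one child. So $H_h:=H(A_h,B_h)$ satisfies
\[
H_{h+1}=p^2\big(\pi_h^2-(\pi_h-H_h)^2\big)\leq2ps_hH_h .
\]
By~\eqref{eq:prod}, $H_h=\mathcal{O}((2ps)^h)$.

In the second, $A_{h+1}:=(A_h,C_h)$ and $B_{h+1}:=(B_h,C_h)$, where $C_h:=A_h$ for even $h$ and $C_h:=B_h$ for odd $h$. Consider the measure $\nu_h:=|P_{A_h}-P_{B_h}|/2$ and, on its support, the function $t_h:=(P_{A_h}+P_{B_h})/(P_{A_h}-P_{B_h})$. Then $D(A_h,B_h)=\int|t_h|^{-1}d\nu_h$.

By~\eqref{eq:rec}, outcomes with two children multiply the mass of $\nu_h$ by $ps_h$ and leave $t_h$ unchanged. Outcomes with one child multiply it by $p(1-s_h)$ and replace $t_h$ by $2t_h+(-1)^h$. Therefore $D(A_h,B_h)=p^h\,\E|t_h|^{-1}$, where $(t_j)$ now denotes the following Markov chain. It starts uniformly in $\{\pm1\}$. At time $j$ it stays put with probability $s_j$, and otherwise it \emph{jumps} to $2t_j+(-1)^j$.

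Let $\tau$ be the first time $j<h$ at which the chain jumps and $(-1)^j=t_0$, with $\tau:=h$ if there is none. Earlier jumps leave the value $t_0$ unchanged. The jump at time $\tau$ makes $|t|=3$, and each later jump at least doubles $|t|-1$. So $|t_h|\geq2^J$, where $J$ is the number of jumps after $\tau$. By~\eqref{eq:prod} we have $\p(\tau\geq j)=\mathcal{O}(s^{j/2})$ and $\E[2^{-J}\mid\tau=j]=\mathcal{O}(((1+s)/2)^{h-j})$. Since $\sqrt s<(1+s)/2$, summing over $j$ gives $D(A_h,B_h)=\mathcal{O}((p(1+s)/2)^h)$.
\end{proof}

\subsection{Bounding the distance of every pair}

\begin{lemma}\label{lem:every}
There is $c>0$ such that $\E\max_u\bar b_u^2\geq c\lambda^\ell$ for all $1\leq\ell\leq d$ and all nonzero $b:\{0,1\}^\ell\to\mathbb{Z}$.
\end{lemma}
\begin{proof}
We argue by induction up the tree. The induction also keeps a first moment small, so that the maximum of two contributions is close to their sum.

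Put $\lambda_h:=\min\{p(1+s_h)/2,\,2ps_h\}$, so that $\lambda_h\geq\lambda$ and $ps_h\leq\lambda_h\leq p$. Put $\rho:=2p/(1+s)$. Then $p\leq\rho<1$; for subtraces, the last inequality is $(2p-1)(1-p)>0$. Let $\delta:=s(1-\rho)/2$, $h_0:=d-\ell$, and $\Lambda_j:=\prod_{i<j}\lambda_{h_0+i}$.

For $0\leq j\leq\ell$, regard a nonzero $b:\{0,1\}^j\to\mathbb{Z}$ as a function on level $j$ of a tree of depth $h_0+j$. We construct a random variable $W(b)$, depending on the shape and on independent coins, such that $0\leq W(b)\leq\max_u|\bar b_u|$ and
\[
\E W(b)\leq a_j:=\delta(\rho^j\Lambda_j)^{1/2},\qquad
\E W(b)^2\geq e_j:=\Lambda_j\Big(\delta-\frac{\delta^2}s\sum_{i<j}\rho^i\Big).
\]
This suffices, because $e_\ell\geq\delta\lambda^\ell/2$. For $j=0$, the observation is nonempty with probability $\pi_{h_0}\geq\delta$. Let $W(b)$ be the indicator of a subevent of probability $\delta$.

For the step from $j$ to $j+1$, put $h:=h_0+j$ and let $b_0,b_1$ be the restrictions of $b$ to the two subtrees. Note that $a_{j+1}=\sqrt{\rho\lambda_h}\,a_j$ and $e_{j+1}=\lambda_h(e_j-a_j^2/s)$.

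\emph{Case 1: $b_0+b_1\neq0$.} By symmetry assume that $b_0\neq0$. If the root has two children, let $W'$ be $W(b_0)$ evaluated on the left subtree. If it has one child, let $W'$ be $W(b_0+b_1)/2$ evaluated on that subtree. Otherwise let $W':=0$. For $r=1,2$,
\[
\E (W')^r=ps_h\,\E W(b_0)^r+2p(1-s_h)2^{-r}\,\E W(b_0+b_1)^r .
\]
Thus $\E W'\leq pa_j$ and $\E(W')^2\geq\lambda'e_j$, where $\lambda':=p(1+s_h)/2$. Let $W(b)$ be $W'$ times an independent Bernoulli variable of mean $\lambda_h/\lambda'$. Then $\E W(b)^2\geq\lambda_he_j\geq e_{j+1}$. Also $\E W(b)\leq a_{j+1}$, because $(p\lambda_h/\lambda')^2\leq\lambda_hp^2/\lambda'\leq\rho\lambda_h$.

\emph{Case 2: $b_1=-b_0\neq0$.} Choose $\zeta\in[0,1]$ with $ps_h(1+\zeta)=\lambda_h$, and let $\xi$ be an independent Bernoulli variable of mean $\zeta$. If the root has two children, let $W_0$ and $W_1$ be $W(b_0)$ evaluated on the two subtrees with independent coins, and put $W(b):=\max\{W_0,\xi W_1\}$. Otherwise put $W(b):=0$. Then $\E W(b)\leq\lambda_ha_j\leq a_{j+1}$, since $\lambda_h\leq\rho$. The inequality $\max\{x,y\}^2\geq x^2+y^2-xy$ for $x,y\geq0$ gives
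\[
\E W(b)^2\geq\lambda_he_j-p^2a_j^2\geq e_{j+1},
\]
since $p^2\leq\lambda_h/s$.
\end{proof}

Lemmas~\ref{lem:max}, \ref{lem:pair}, and~\ref{lem:every} together prove Theorem~\ref{thm:dist}.

\section{Lower bounds for reconstruction}\label{sec:lower}

Throughout this section $s>1/4$. We plant a hard pair at every node of one level and show that the observations carry too little information to recover all the choices.

\subsection{Expanding the likelihood ratio}

Write $d=h+m$. Take $A,B$ of depth $h$ from Lemma~\ref{lem:pair}, and let $\varepsilon:=C_0\lambda^h$ be the upper bound on $D(A,B)$ given there. Put $M_0:=(P_A+P_B)/2$ and $g:=(P_A-P_B)/(P_A+P_B)$. Then $|g|\leq1$, $\int g\,dM_0=0$, and $\int g^2dM_0=D(A,B)\leq\varepsilon$.

For $0\leq j\leq m$ and $x\in\{\pm1\}^{2^j}$, let $X_x$ be the tree of depth $h+j$ whose subtree at the $i$th node of level $j$ is $A$ if $x_i=1$ and $B$ if $x_i=-1$. All labels above level $j$ are $0$. Let $M_j$ be the average of $P_{X_x}$ over $x$, and write $P_{X_x}=L_xM_j$. Put $r_j:=s_{h+j}$.

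For $j=0$ we have $L_x=1+xg$. For $x=(x^0,x^1)\in\{\pm1\}^{2^{j+1}}$, \eqref{eq:rec} gives the following.
\begin{equation}\label{eq:L}
\begin{array}{lll}
\text{Two children:}&M_{j+1}=p^2M_j\otimes M_j,&L_x=L_{x^0}\otimes L_{x^1}.\\[2pt]
\text{One child:}&M_{j+1}=2p(1-r_j)M_j,&L_x=(L_{x^0}+L_{x^1})/2.
\end{array}
\end{equation}
On the remaining outcome $L_x=1$.

We now define a family $\mathcal{F}_j$ of polynomials on $\{\pm1\}^{2^j}$, called \emph{features}, each with a weight $w$. The family $\mathcal{F}_0$ consists of $f(x)=x$, with weight $D(A,B)$. For all $f,f'\in\mathcal{F}_j$, the family $\mathcal{F}_{j+1}$ contains
\[
\frac{f(x^0)+f(x^1)}{\sqrt2},\qquad\frac{f(x^0)-f(x^1)}{\sqrt2},\qquad f(x^0)f'(x^1),
\]
with respective weights $p\,w(f)$, $\;pr_j\,w(f)$, and $p^2w(f)w(f')$. We call the first two operations \emph{linear steps}.

By induction, each feature has mean $0$ and variance $1$ under uniform $x$. A feature in $\mathcal{F}_m$ of degree $r$ is built with at most $rm$ linear steps. It is therefore a multiple of a signed sum of at most $2^{rm}$ monomials, and its entropy is at most $2rm$. (Entropies are in nats.)

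\begin{lemma}\label{lem:features}
For all $x,y\in\{\pm1\}^{2^j}$,
\[
\int(L_x-1)(L_y-1)\,dM_j=\sum_{f\in\mathcal{F}_j}w(f)f(x)f(y).
\]
\end{lemma}
\begin{proof}
This is clear for $j=0$. For the induction step, put $N_{ab}:=\int(L_{x^a}-1)(L_{y^b}-1)\,dM_j$ for $a,b\in\{0,1\}$. Each $L_{x^a}-1$ integrates to zero, and $M_j$ has mass $r_j/p$. So by~\eqref{eq:L}, the left side for $j+1$ equals
\begin{multline*}
pr_j(N_{00}+N_{11})+p^2N_{00}N_{11}+\frac{p(1-r_j)}2\sum_{a,b}N_{ab}\\
=\frac p2\sum_{a,b}N_{ab}+\frac{pr_j}2\sum_{a,b}(-1)^{a+b}N_{ab}+p^2N_{00}N_{11}.
\end{multline*}
The last three terms are the contributions of the three kinds of features.
\end{proof}

\subsection{Controlling small values of the likelihood ratio}

To convert Lemma~\ref{lem:features} into a bound on information, we need $L_x$ to be rarely small. From now on $x$ is uniform in $\{\pm1\}^{2^m}$. Put
\[
\Xi:=\E_x\,M_m(L_x<1/2),\qquad\theta:=p(1+s).
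\]

\begin{lemma}\label{lem:small}
If $\varepsilon\max\{1,\theta\}^m=o(1/m)$, then
\[
\Xi=\mathcal{O}\Big(\varepsilon(2\mu)^m\Big(1+\varepsilon\sum_{j<m}\Big(\frac{\theta^2}{2\mu}\Big)^j\Big)\Big).
\]
\end{lemma}
\begin{proof}
For a fixed outcome, $L_x$ is a multilinear polynomial $1+\sum_{S\neq\emptyset}c_S\prod_{i\in S}x_i$. Put $G:=\sum_{S\neq\emptyset}3^{|S|}c_S^2$. Bonami's $(2,4)$-hypercontractive inequality~\cite[Chapter~9]{OD} states that $\E_x(L_x-1)^4\leq G^2$. Hence $\Xi\leq16\int G^2dM_m$.

For $j=0$ we have $G=3g^2$. By~\eqref{eq:L}, an outcome with two children has $G=G_0+G_1+G_0G_1$, where $G_0,G_1$ are the values on its subtrees. An outcome with one child has half the value of its subtree. So $a_j:=\int G\,dM_j$ and $v_j:=\int G^2dM_j$ satisfy $a_0\leq3\varepsilon$, $v_0\leq9\varepsilon$, and
\[
a_{j+1}=p(1+r_j)a_j+p^2a_j^2,\qquad
v_{j+1}=\frac{p(1+3r_j)}2\,v_j+p^2(2a_j^2+4a_jv_j+v_j^2).
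\]
It follows that $z_j:=2a_j+v_j$ satisfies $z_{j+1}\leq(p(1+r_j)+z_j)z_j$. By assumption $\sum_{j\leq m}\varepsilon\theta^j=o(1)$. So induction and~\eqref{eq:prod} give $z_j=\mathcal{O}(\varepsilon\theta^j)$ for all $j\leq m$, and $\sum_{j\leq m}z_j=o(1)$. Next,
\[
v_{j+1}\leq\Big(\frac{p(1+3r_j)}2+2z_j\Big)v_j+z_j^2 .
\]
We have $p(1+3s)/2\leq2\mu$, because $(3\sqrt s-1)(\sqrt s-1)\leq0$. Iterating and using~\eqref{eq:prod} again,
\[
v_m=\mathcal{O}\Big((2\mu)^m\varepsilon+\sum_{j<m}(2\mu)^{m-j}\varepsilon^2\theta^{2j}\Big).\qedhere
\]
\end{proof}

\subsection{Bounding the mutual information}

\begin{lemma}\label{lem:info}
Let $Y$ consist of $T$ independent observations of $X_x$. Then
\begin{equation}\label{eq:info}
I(x;Y)\leq8m\sum_{f\in\mathcal{F}_m}\deg(f)\min\{1,Tw(f)\}+T\,\Xi .
\end{equation}
\end{lemma}
\begin{proof}
Extend $M_m$ to a probability measure by adding the empty outcome, on which $L_x=1$. Call a feature \emph{heavy} if $Tw(f)\geq1$, and \emph{light} otherwise. Let $V$ list the values $f(x)$ of the heavy features. Its entropy is at most $2m\sum_{f\text{ heavy}}\deg(f)$, and $I(x;Y)$ is at most this entropy plus $I(x;Y\mid V)$.

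Given $V$, let $x'$ be a conditionally independent copy of $x$. Put $\tilde L:=\max\{L_{x'},1/2\}$, and let $R$ be the probability measure proportional to $\tilde LM_m$. Given $V$, this measure is independent of $x$. The variational formula for mutual information therefore gives
\[
I(x;Y\mid V)\leq T\,\E\,\mathrm{KL}(L_xM_m\,\|\,R).
\]
Using $\log z\leq z-1$ twice, with all integrals taken against $M_m$,
\begin{align*}
\mathrm{KL}(L_xM_m\,\|\,R)&=\int L_x\log\frac{L_x}{\tilde L}+\log\int\tilde L
\leq\int\frac{(L_x-\tilde L)^2}{\tilde L}\\
&\leq4\int(L_x-L_{x'})^2+M_m(L_{x'}<1/2).
\end{align*}
The last term has mean $\Xi$, since $x'$ is uniform. By Lemma~\ref{lem:features},
\[
\int(L_x-L_{x'})^2=\sum_fw(f)\big(f(x)-f(x')\big)^2 .
\]
Heavy features contribute zero. For a light feature, $\E(f(x)-f(x'))^2=2\,\E\operatorname{Var}(f\mid V)\leq2$. Thus $I(x;Y\mid V)\leq8T\sum_{f\text{ light}}w(f)+T\Xi$, and~\eqref{eq:info} follows.
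\end{proof}

\subsection{Finishing the proofs of the lower bounds}

Put $\eta:=\exp(-m^{2/3})$ and $T:=\lfloor\eta\,\varepsilon^{-1}\mu^{-m}\rfloor$. We will choose $h$ and $m$ proportional to $d$ so that the right side of~\eqref{eq:info} is $o(2^m)$. By Fano's inequality, recovering $x$ with probability $2/3$ requires $I(x;Y)=\Omega(2^m)$. We will then have
\begin{equation}\label{eq:fano}
\log_2\Tr\geq\alpha h+\beta m-o(d).
\end{equation}

The features of degree $1$ are handled in the same way in both theorems. There is one for each set $S\subseteq\{1,\ldots,m\}$ of steps at which the minus sign is chosen. By~\eqref{eq:prod} its weight is $\mathcal{O}(\varepsilon p^ms^{|S|})$, so $Tw(f)=\mathcal{O}(\eta s^{|S|-m/2})$. If $|S|\geq m/2-m^{3/5}$, this is at most $\exp(-m^{2/3}+\mathcal{O}(m^{3/5}))$. By Hoeffding's inequality, the other sets form a fraction at most $\exp(-2m^{1/5})$ of all sets. So the features of degree $1$ contribute $o(2^m)$ to~\eqref{eq:info}. It remains to bound $T\Xi$ and the contribution of higher degrees.

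\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Choose $m$ maximal subject to $\varepsilon\leq(\mu/2)^m$. Then $\alpha h=(\beta+1)m+\mathcal{O}(1)$. Since $\theta\leq2$, Lemma~\ref{lem:small} gives $\Xi=\mathcal{O}(\varepsilon(2\mu)^m)$, and so $T\Xi=\mathcal{O}(\eta2^m)$.

The polynomials $U_j(z):=\sum_{f\in\mathcal{F}_j}w(f)z^{\deg f}$ satisfy $1+U_{j+1}\leq(1+U_j)^2$ coefficient by coefficient. So the features of degree $r$ have total weight at most $\binom{2^m}r\varepsilon^r$. The degrees $r\geq2$ therefore contribute
\[
\mathcal{O}\big(mT(2^m\varepsilon)^2\big)=\mathcal{O}(m\eta2^m)=o(2^m).
\]
Now~\eqref{eq:fano} gives $\log_2\Tr\geq(2\beta+1)m-o(d)$, where $m=\alpha d/(\alpha+\beta+1)+\mathcal{O}(1)$. This is the claimed bound.
\end{proof}

For Theorem~\ref{thm:near} we use a much larger $\varepsilon$. Many features of higher degree may then be heavy, and we need to count them.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:near}]
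Here $r_j=s=p\in(1/4,1/2]$ and $\mu=p^{3/2}$. Choose $m$ maximal subject to $\varepsilon\leq\mu^{m/25}$, so that $\alpha h=\beta m/25+\mathcal{O}(1)$. We have $\theta\leq3/4$ and $\theta^2/(2\mu)=\sqrt p\,(1+p)^2/2<1$. So Lemma~\ref{lem:small} again gives $T\Xi=\mathcal{O}(\eta2^m)$.

Let $\varphi:=(1+\sqrt5)/2$, and define $\gamma\in(0,1)$ by $p^\gamma=1/\varphi$. Then $p^\gamma+p^{2\gamma}=1$. A feature of degree $r$ is specified by two things:
\begin{itemize}
\item an ordered tree with $r$ leaves, all at depth $m$, whose nodes with two children are the products and whose nodes with one child are the linear steps;
\item a sign at each linear step.
\end{itemize}
The tree is determined by the levels of the last common ancestors of consecutive leaves, so there are at most $m^{r-1}$ trees. Fix one and sum $w(f)^\gamma$ over the signs. Each linear step contributes a factor $p^\gamma+p^{2\gamma}=1$, so the sum is at most $\varepsilon^{\gamma r}$. Since $\min\{1,z\}\leq z^\gamma$, the degrees $r\geq2$ contribute at most
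\[
8m\,T^\gamma\sum_{r\geq2}rm^{r-1}\varepsilon^{\gamma r}=\mathcal{O}\big(m^2(T\varepsilon^2)^\gamma\big)
\]
to~\eqref{eq:info}. Now $T\varepsilon^2\leq\mu^{-24m/25}=p^{-1.44m}$, so $(T\varepsilon^2)^\gamma\leq\varphi^{1.44m}$. Moreover $1.44\ln\varphi<0.6930<\ln2$. The contribution is therefore $o(2^m)$.

By~\eqref{eq:fano}, $\log_2\Tr\geq26\beta m/25-o(d)$, where $m=25\alpha d/(25\alpha+\beta)+\mathcal{O}(1)$. This is the claimed bound.
\end{proof}

\section{Upper bounds for reconstruction}\label{sec:upper}

We recover each level $\ell$ separately, using the same observations for all levels.

\subsection{Averaging weighted labels}\label{sec:linear}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b$ be the labeling of level $\ell$, and put $\pi:=\pi_{d-\ell}\geq s$. For $1\leq j\leq\ell$, now put $r_j:=s_{d-j}$ and
\[
P_j(\LL):=P_j(\RR):=pr_j,\qquad P_j(\OO):=2p(1-r_j).
\]
An observation has at most one node with a given signature $\omega$, and it has one with probability $\pi\prod_jP_j(\omega_j)$. Given real functions $\kappa_1,\ldots,\kappa_\ell$ on the three letters, consider the statistic
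\[
Z:=\frac1\pi\sum_u\mathrm{label}(u)\prod_{j=1}^\ell\kappa_j(\omega_j(u)),
\]
where $u$ ranges over level $\ell$ and $\omega(u)$ is its signature. Then $\E Z=\sum_xb(x)\prod_j\phi_j(x_j)$, where
\[
\phi_j(0)=pr_j\kappa_j(\LL)+p(1-r_j)\kappa_j(\OO),\qquad\phi_j(1)=pr_j\kappa_j(\RR)+p(1-r_j)\kappa_j(\OO).
\]
Put $E_j:=\sum_\sigma P_j(\sigma)\kappa_j(\sigma)^2$ and $F_j:=\big(\sum_\sigma P_j(\sigma)|\kappa_j(\sigma)|\big)^2$, with sums over the three letters. We claim that
\begin{equation}\label{eq:second}
\E Z^2\leq s^{-2}\sum_{i=0}^\ell\ \prod_{j\leq i}E_j\prod_{j>i}F_j .
\end{equation}
To see this, group the pairs of nodes by the level $i$ of their last common ancestor. The diagonal $i=\ell$ gives at most $\pi^{-1}\prod_jE_j$. For $i<\ell$, the two signatures share $i$ letters and then continue with $\LL$ and $\RR$. Below that point the two subtrees are independent. These pairs give at most
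\[
\prod_{j\leq i}E_j\cdot2p^2|\kappa_{i+1}(\LL)\kappa_{i+1}(\RR)|\cdot\prod_{j>i+1}F_j,
\]
and the middle factor is at most $F_{i+1}/s^2$. This proves~\eqref{eq:second}.

For each of the two choices below, \eqref{eq:prod} and~\eqref{eq:second} give $\E Z^2=\mathcal{O}(dK^d)$. A median of means over $\mathcal{O}(d^2K^d)$ observations then estimates $\E Z$ to within $1/3$, with failure probability at most $4^{-d}$. We use $n$ statistics in total, so with high probability all the estimates are accurate.

\emph{The bound $K_t$.} Fix a position $x^*$. If $x_j^*=0$, take
\[
\kappa_j(\LL)=\frac{1-t}{pr_j},\qquad\kappa_j(\RR)=-\frac t{pr_j},\qquad\kappa_j(\OO)=\frac t{p(1-r_j)} .
\]
If $x_j^*=1$, exchange $\LL$ and $\RR$. Then $\E Z=b(x^*)$, which we recover by rounding. Here
\[
E_j=\frac{(1-t)^2+t^2}{pr_j}+\frac{2t^2}{p(1-r_j)},\qquad F_j=(1+2t)^2 .
\]

\emph{The bound $K_*$.} Fix $S\subseteq\{1,\ldots,\ell\}$. For $j\notin S$ take $\kappa_j\equiv1/p$, so that $E_j=2/p$ and $F_j=4$. For $j\in S$ take $\kappa_j(\LL)=-\kappa_j(\RR)=1/(2pr_j)$ and $\kappa_j(\OO)=0$, so that $E_j=1/(2pr_j)$ and $F_j=1$. Then $\E Z=2^{-|S|}\hat b(S)$. For every integer-valued $b$,
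\begin{equation}\label{eq:integer}
2^{-|S|}\sum_{R\subseteq S}\hat b(R)=\sum_{x:\ x_j=0\text{ for all }j\in S}b(x)\in\mathbb{Z}.
\end{equation}
So once $\hat b(R)$ is known for all $R\subsetneq S$, we know $\E Z$ modulo $1$, and the estimate determines it. Proceeding by increasing $|S|$ recovers $\hat b$, and hence $b$.

Finally, in the two ranges of $q$ named in the theorem we have $s\leq1/4$ and $2ps\leq1/4$. There $K_*=1/(2ps)=1/\lambda$, and the matching lower bound is Theorem~\ref{thm:dist}.
\end{proof}

\subsection{Counting the nearby labelings}

We now consider AON traces with $1/4<p\leq1/2$. Instead of taking a union bound over all labelings at the worst distance, we count the labelings at each distance. For $b:\{0,1\}^\ell\to\mathbb{R}$, put $Q(b):=\E\sum_u\bar b_u^2$. Conditioning on the number of children of the root gives
\[
Q(b)=p^2\big(Q(b_0)+Q(b_1)\big)+\frac{pq}2Q(b_0+b_1)=\frac p2Q(b_0+b_1)+\frac{p^2}2Q(b_0-b_1).
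\]
By induction,
\begin{equation}\label{eq:Q}
Q(b)=2^{-\ell}\sum_Sp^{\ell+|S|}\,\hat b(S)^2 .
\end{equation}

\begin{lemma}\label{lem:Q}
If $b:\{0,1\}^\ell\to\{-1,0,1\}$ is nonzero, then $\E\max_u\bar b_u^2\geq Q(b)/(16d^2)$.
\end{lemma}
\begin{proof}
Let $N_j$ be the number of nodes on level $j$ of the trace, and put $z_j:=\E(1+1/d)^{N_j}-1$. Then $z_0=1/d$ and $z_{j+1}=(1+pz_j)^2-1\leq z_j+z_j^2/4$. So $1/z_{j+1}\geq1/z_j-1/4$, which gives $z_\ell\leq4/3$. By Markov's inequality, $\p(N_\ell>8d^2)\leq3\cdot2^{-8d}$.

This event contributes at most $3\cdot2^{-7d}\leq p^{2\ell}/2$ to $Q(b)$. On the other hand, $Q(b)\geq p^{2\ell}$ by~\eqref{eq:Q} and Parseval's identity. Off this event, $\max_u\bar b_u^2\geq\sum_u\bar b_u^2/(8d^2)$.
\end{proof}

The next lemma is a special case of~\cite[Theorem~3.1]{CN}. We include a short proof based on the same use of symmetry.

\begin{lemma}\label{lem:stable}
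With respect to $Q$, every sublattice of $\mathbb{Z}^{\{0,1\}^\ell}$ of rank $r$ has Gram determinant at least $\mu^{\ell r}$.
\end{lemma}
\begin{proof}
By a theorem of Stuhler and Grayson (see~\cite[Theorem~1.5]{CN}), among the nonzero sublattices that minimize the Gram determinant raised to the power $1/\mathrm{rank}$, there is one, $\Gamma$, that contains all the others. It suffices to treat $\Gamma$. Translations of the cube $\{0,1\}^\ell$ preserve $Q$, so they preserve $\Gamma$. Hence the real span of $\Gamma$ is spanned by the characters indexed by some family $\mathcal{S}$ of $r$ sets.

Let $\Delta$ be the Gram determinant of $\Gamma$ for the standard inner product, and put $\tau:=\sum_{S\in\mathcal{S}}(|S|-\ell/2)$. By~\eqref{eq:Q}, the Gram determinant for $Q$ is $\mu^{\ell r}p^\tau\Delta$. Since $\Delta$ is a positive integer, $\Delta\geq1$.

Next, the expressions~\eqref{eq:integer} for $S\in\mathcal{S}$ define a linear map that sends $\Gamma$ into $\mathbb{Z}^{\mathcal{S}}$. In the orthonormal coordinates $2^{-\ell/2}\hat b(S)$, this map is triangular with determinant $2^{-\tau}$. Hence $\Delta\geq4^\tau$. Altogether $p^\tau\Delta\geq\max\{p^\tau,(4p)^\tau\}\geq1$, because $p\leq1\leq4p$.
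\end{proof}

\begin{proof}[Proof of the remaining claims in Theorem~\ref{thm:near}]
The reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{RS} states the following. If every sublattice of a lattice $\mathcal{L}\subset\mathbb{R}^N$ has determinant at least $1$, then $\sum_{y\in\mathcal{L}}\exp(-\pi t^2\|y\|^2)\leq3/2$ for $t=10(\log N+2)$. By Lemma~\ref{lem:stable}, it applies to $\mathbb{Z}^{\{0,1\}^\ell}$ with squared norm $Q/\mu^\ell$. So there is an absolute constant $C$ such that
\begin{equation}\label{eq:theta}
\sum_{b\neq0}\exp\big(-Cd^2\mu^{-d}Q(b)\big)\leq\frac12 .
\end{equation}

Take $T=\lceil32Cd^5\mu^{-d}\rceil$ traces. Erase the labels off level $\ell$, and estimate level $\ell$ by maximum likelihood. Each wrong labeling is determined by its difference $b$ from the true one. By Lemmas~\ref{lem:max} and~\ref{lem:Q}, the probability of error is at most
\[
\sum_{b\neq0}\exp\Big(-\frac{TQ(b)}{32d^2}\Big)\leq\Big(\sum_{b\neq0}\exp\big(-Cd^2\mu^{-d}Q(b)\big)\Big)^d\leq2^{-d},
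\]
using~\eqref{eq:theta}. A union bound over the $d$ levels gives $\Tr=\mathcal{O}(n^\beta\log^5n)$.

The two exponents in the theorem differ by $\beta(\beta-\alpha)/(25\alpha+\beta)$. We have
\[
\frac\lambda\mu=\min\Big\{\frac{1+p}{2\sqrt p},\ 2\sqrt p\Big\}\leq\frac2{\sqrt3},
\]
so $\beta-\alpha<0.208$. Also $\alpha>1.41$, so $\beta/\alpha<1.15$. The difference is therefore less than $0.208\cdot1.15/26<0.01$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For complete binary trees, we have determined the number of AON traces, or of subtraces with $q<1/2$, needed to distinguish two labelings. We have also shown that pairs do not tell the whole story: with AON traces, reconstruction is polynomially harder precisely when $q<3/4$.

We have not determined the exact reconstruction exponent below this threshold. The gap in Theorem~\ref{thm:near} comes from the features of degree at least two, and closing it seems to require deciding whether an algorithm can exploit them. For subtraces, we do not know whether the separation persists for $3/7\leq q<7/16$. For trees with more than two children per node, the lattice $\mathbb{Z}^2$ is replaced by one of higher rank, and we do not know the exact exponent of either task.

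\end{document}
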